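# Multiplying the Primal and Dual Hessian Sketch Rates: A Two-Sided Solver and a Lower Bound for Regularized Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

The Momentum Iterative Hessian Sketch (M-IHS) solves a regularized Least Squares (LS) problem of statistical dimension $s$ at the rate $\sqrt{s/m}$, using one sketch of size $m$. It can be applied to either the primal or the dual problem. We show that if a primal and a dual sketch are both kept, the two rates multiply, while an iteration still uses one product with the coefficient matrix and one with its transpose. The proposed solver uses no momentum. For Gaussian sketches, or sparse sketches with polylogarithmically many nonzeros per column, of large and comparable sizes $m_1,m_2\ge s/(1-\epsilon)$, its rate is with high probability at most $\gamma+\epsilon$, where
$$\gamma=\frac{w}{\sqrt{(m_1-s+w)(m_2-s+w)}}\le\sqrt{\frac{s}{m_1}}\sqrt{\frac{s}{m_2}}.$$
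Here $w\le s$ measures how far the Tikhonov filtering coefficients are from binary. We also prove that, for large $w$, no algorithm with oblivious sketches of these sizes and at most $w/100$ adaptive matrix-vector products has a worst-case rate below $\gamma/69$. The factor $69$ improves to $4.41$ in the limit of large oversampling.

## 1 Introduction

Given $A\in\mathbb R^{n\times d}$, measurements $b\in\mathbb R^n$ and a parameter $\lambda>0$, we consider the regularized LS problem and its dual,
$$x^*=\operatorname*{argmin}_x\ \underbrace{\tfrac12\|Ax-b\|^2+\tfrac\lambda2\|x\|^2}_{f(x)},\qquad \nu^*=\operatorname*{argmin}_\nu\ \underbrace{\tfrac12\|A^T\nu\|^2+\tfrac\lambda2\|\nu\|^2-\langle b,\nu\rangle}_{g(\nu)}.\tag{1}$$
The solutions satisfy $\lambda\nu^*=b-Ax^*$ and $x^*=A^T\nu^*$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and measure errors by $\|x\|_H=(x^THx)^{1/2}$, where $H=A^TA+\lambda I$. In large problems each product with $A$ or $A^T$ costs a pass over the data or a round of communication. We therefore study the factor by which one pair of products reduces the error, and call it the *rate*.

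If $\sigma_i$ are the singular values of $A$, the *filtering coefficients* of (1) are $\varphi_i=\sigma_i^2/(\sigma_i^2+\lambda)$. Two sums of them will be used:
$$s=\mathrm{sd}_\lambda(A)=\sum_i\varphi_i,\qquad w=w_\lambda(A)=\sum_i\varphi_i(1-\varphi_i).$$
The first is the statistical dimension. The second is a soft count of the singular values near $\sqrt\lambda$.

Randomized preconditioning [2] and the Iterative Hessian Sketch (IHS) [3] use a sketched matrix $SA$, with $S\in\mathbb R^{m\times n}$, to make the rate independent of the condition number. Their dual versions sketch $A^T$ instead [4, 5]. Building on the bounds of [6], Ozaslan, Pilanci and Arikan [1] showed that a sketch size proportional to $s$ suffices for the M-IHS and the Dual M-IHS, whatever the shape of $A$. They derived the rate $\sqrt{s/m}$ for both solvers by treating the filtering coefficients as binary.

Later work has supported this square-root law. Lacotte and Pilanci gave sharp Gaussian bounds for the regularized problem [7]. For $\lambda=0$ they proved that $\sqrt{d/m}$ is asymptotically optimal among preconditioned first order methods with a Gaussian sketch, and that orthogonal sketches gain a further factor when $m$ is comparable to $n$ [8]. Refreshing the sketch weakens the conditions it must satisfy [9, 10], but the guaranteed rates remain of order $m^{-1/2}$. Rates of order $s/m$ are available from data-dependent summaries such as Frequent Directions [11] or a Nyström approximation of $A^TA$ [12]. These take about as much work to form as $m$ products with $A$.

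Sketches from both sides are standard in low rank approximation [13]. In iterative solvers they have been used in a nested way: a second sketch compresses the already sketched matrix, so that the sub-problems become cheaper [1, 5, 14]. This leaves the outer rate as it was. However, the primal and dual solvers of [1] apply to the same matrix with the same sketch size. It is thus natural to ask what rate is possible when both of their sketches of $A$ are available.

## 2 Contributions

We determine this rate, in the worst case, up to a universal constant. For sketch sizes $m_1,m_2$, let
$$\beta_j=\frac{s}{m_j},\qquad \gamma_j=\frac{w}{m_j-s+w},\qquad \gamma=\sqrt{\gamma_1\gamma_2}.\tag{2}$$
When $m_j\ge s$, the inequality $w\le s$ gives $\gamma_j\le\beta_j$. Hence $\gamma$ is at most the product of the M-IHS rate $\sqrt{\beta_1}$ and the Dual M-IHS rate $\sqrt{\beta_2}$. In the binary limit considered in [1], $\gamma$ vanishes for all $m_j>s$.

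Theorem 1 shows that an alternating solver with two fixed oblivious sketches has rate at most $\gamma+\epsilon$, once the sketch sizes are large and comparable and $\beta_j\le1-\epsilon$. It holds for all iterations at once and makes no assumption on the spectrum of $A$. It also covers sparse sketches that can be applied in nearly input-sparsity time. Proposition 1 gives a weaker but fully explicit bound for other sketches.

Theorem 2 is a lower bound for all algorithms that use such a pair of oblivious sketches and at most $w/100$ products, for large $w$. It allows any sketch distribution, adaptive queries and unlimited computation. Corollary 1 deduces that a single sketch cannot beat the order $\sqrt{s/m}$ in this model. To our knowledge, both the solver and the lower bound are new. The bound in [8] concerns one class of iterations, and the matrix-vector lower bounds in [15, 16] do not address the dependence of the rate on the size of a sketch.

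Several tools are borrowed. The scaling of the regularization parameter is due to Dereziński, Bartan, Pilanci and Mahoney [17]. We use the comparison theorems of [18, 19], the second of which was applied to sparse sketches in [20]. The factorization on the Fock space is in the spirit of Lehner [21]. The conditioning argument in Theorem 2 is standard in query lower bounds such as [15].

## 3 The proposed alternating solver for regularized LS problems

Expanding the squares shows that the duality gap of (1) is
$$f(x)+\lambda g(\nu)=\tfrac12\|Ax+\lambda\nu-b\|^2+\tfrac\lambda2\|x-A^T\nu\|^2 .$$
We minimize it alternately in $x$ and $\nu$, each time sketching only the term in which the unknown is multiplied by the data. Fix $S\in\mathbb R^{m_1\times n}$, $W\in\mathbb R^{m_2\times d}$ and $\lambda_1,\lambda_2>0$. Starting from any $x^0$ and $\nu^0=(b-Ax^0)/\lambda$, the updates are
$$\begin{aligned}
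x^{t}&=\operatorname*{argmin}_x\ \|S(Ax+\lambda\nu^{t-1}-b)\|^2+\lambda_1\|x-A^T\nu^{t-1}\|^2,\\
\nu^{t}&=\operatorname*{argmin}_\nu\ \|W(A^T\nu-x^{t})\|^2+\lambda_2\|\nu-(b-Ax^{t})/\lambda\|^2 .
\end{aligned}\tag{3}$$
Besides the stored matrices $SA$ and $WA^T$, an iteration needs only the products $A^T\nu^{t-1}$ and $Ax^t$.

Take $\lambda_1=\lambda_2=\lambda$ for a moment. Replacing the second line of (3) by $\nu^t=(b-Ax^t)/\lambda$ gives the IHS, and replacing the first by $x^t=A^T\nu^{t-1}$ gives the dual IHS. Each of those solvers corrects only one of its two products with a sketch, whereas (3) corrects both.

**Theorem 1.** *For every $\epsilon\in(0,1)$ there are $c,C>0$ with the following property. Let $A$ and $\lambda>0$ be arbitrary, and suppose that for $j=1,2$,*
$$m_j\ge1/c,\qquad \epsilon\le m_1/m_2\le1/\epsilon,\qquad \beta_j\le1-\epsilon,\qquad |\lambda_j/\lambda-(1-\beta_j)|\le c .$$
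*Let all entries of $S$ and $W$ be independent and centered, with variances $1/m_1$ and $1/m_2$ respectively. Assume that they are all Gaussian, or all bounded in absolute value by $c/\log^2N$, where $N=n+d+m_1+m_2$. Then, with probability at least $1-C/m_1$,*
$$\|x^t-x^*\|_H\le C(\gamma+\epsilon)^t\,\|x^0-x^*\|_H\qquad\text{for all } b,\ x^0 \text{ and } t\ge1 .$$

*Proof.* We show that the generating function of the errors is holomorphic and bounded on the disc $|\zeta|^2\le1/(\gamma+\epsilon)$. The random matrix estimates that we need are collected in Lemma 1 of Appendix A.

After replacing $(A,b,\nu,\lambda_j)$ by $(A/\sqrt\lambda,\,b/\sqrt\lambda,\,\sqrt\lambda\,\nu,\,\lambda_j/\lambda)$, we may assume that $\lambda=1$. Put $m=m_1$. A threshold $\eta\in(0,1)$ will be chosen in terms of $\epsilon$, and $c$ will be chosen last. Constants $K$ depend only on $\epsilon$, and constants $K_\eta$ only on $\epsilon$ and $\eta$. We write $o(1)$ for a quantity that tends to zero with $c$ when $\epsilon,\eta$ are fixed.

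**The generating function.** Let $A=U\Sigma V^T$ be the compact SVD with positive singular values. Define
$$\bar S=SU,\qquad \bar W=WV,\qquad D=\mathrm{diag}(\sqrt{\varphi_i}),\qquad E=\mathrm{diag}(\sqrt{1-\varphi_i}),$$
so that $\Sigma=DE^{-1}$. All four terms in (3) vanish at $(x^*,\nu^*)$. The normal equations of (3) therefore show that $x^t-x^*=Ve^t$ for $t\ge1$ and $\nu^t-\nu^*=Uh^t$ for $t\ge0$, where
$$\begin{aligned}
\Sigma\bar S^T\bar S(\Sigma e^t+h^{t-1})+\lambda_1(e^t-\Sigma h^{t-1})&=0,\\
\Sigma\bar W^T\bar W(\Sigma h^t-e^{t})+\lambda_2(h^t+\Sigma e^{t})&=0 .
\end{aligned}\tag{4}$$
Moreover $\|x^t-x^*\|_H=\|E^{-1}e^t\|$ and $\|D^{-1}h^0\|\le\|x^0-x^*\|_H$.

For small $\zeta\in\mathbb C$, set
$$u=E^{-1}\sum_{t\ge1}\zeta^{2t-1}e^t,\qquad v=E^{-1}\sum_{t\ge1}\zeta^{2t}h^t,\qquad y=\begin{bmatrix}u\\v\end{bmatrix},\qquad z=\begin{bmatrix}\zeta h^0\\0\end{bmatrix}.$$
For a pair $a=(a_1,a_2)$, write $[a]$ or $[a_j]$ for $\mathrm{diag}(a_1I,a_2I)$, with block sizes given by the context. Let
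$$\Omega=\mathrm{diag}(\bar S,\bar W),\qquad \mathbf D=\mathrm{diag}(D,D),\qquad R=\begin{bmatrix}D&\zeta E\\-\zeta E&D\end{bmatrix},\qquad F=\mathbf DR=R\mathbf D .$$
Introduce $\pi=[\lambda_j]^{-1}\Omega(Ry+z)$. Summing (4) over $t$ and using $\Sigma^{-1}E=D^{-1}-D$ gives
$$\begin{bmatrix}\mathbf D^{-1}-R&\Omega^T\\-\Omega R&[\lambda_j]\end{bmatrix}\begin{bmatrix}y\\ \pi\end{bmatrix}=\begin{bmatrix}z\\ \Omega z\end{bmatrix}.\tag{5}$$
From now on we study (5) for all $|\zeta|^2\le1/(\gamma+\epsilon)$. On this disc $\|R\|\le K$.

**Eliminating the small filtering coefficients.** The subscripts $>$ and $<$ denote restriction to the indices with $\varphi_i>\eta$ and $\varphi_i\le\eta$, respectively. They also apply to the sums $s$ and $w$. There are at most $m/\eta$ indices of the first kind.

Apply Lemma 1(iii) to $U_>$, $V_>$, $U_<D_<$ and $V_<D_<$. With probability $1-O(1/m)$,
$$\|\Omega_>\|\le K_\eta,\qquad \big\|\Omega_<\mathbf D_<^2\Omega_<^T-[s_</m_j]\big\|\le K\sqrt\eta .\tag{6}$$
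In particular $\|\Omega_<\mathbf D_<\|\le K$. Put $\Gamma=D_<E_<$. Since $\|I-E_<^2\|\le\eta$, the second bound in (6) also holds with $\Gamma$ and $w_<$ in place of $D_<$ and $s_<$.

For small $\eta$ we have $\|F_<\|\le1/2$, so the corresponding rows of (5) give
$$y_<=(I-F_<)^{-1}\mathbf D_<(z_<-\Omega_<^T\pi).\tag{7}$$
Substituting (7) adds $\Omega_<\widehat F\Omega_<^T$ to the lower right block of (5), where
$$\widehat F=F_<(I-F_<)^{-1}=F_<+\mathbf D_<R_<^2(I-F_<)^{-1}\mathbf D_< .$$
The matrix $R_<^2(I-F_<)^{-1}$ is within $K\sqrt\eta$ of $-\zeta^2\mathrm{diag}(E_<^2,E_<^2)$. By (6),
$$\Big\|\Omega_<\widehat F\Omega_<^T-\Big[\frac{s_<-\zeta^2w_<}{m_j}\Big]-\zeta\mathcal J\Big\|\le K\sqrt\eta,\qquad \mathcal J=\begin{bmatrix}0&J\\-J^T&0\end{bmatrix},\quad J=\bar S_<\Gamma\bar W_<^T .$$
The reduced system for $(y_>,\pi)$ thus has right-hand side $(z_>,\ \Omega z+\Omega_<\widehat Fz_<)$, and its matrix is within $K\sqrt\eta+c$ of
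$$\mathcal N(\zeta)=\begin{bmatrix}\mathbf D_>^{-1}-R_>&\Omega_>^T\\[2pt]-\Omega_>R_>&\big[1-(s_>+\zeta^2w_<)/m_j\big]+\zeta\mathcal J\end{bmatrix}.$$

**Reduction to a Gaussian matrix.** Fix $\zeta$. The smallest singular value of $\mathcal N$ is the distance from zero to the spectrum of its Hermitian dilation $\left[\begin{smallmatrix}0&\mathcal N\\\mathcal N^*&0\end{smallmatrix}\right]$, which has dimension at most $\min(2N,K_\eta m)$.

Suppose first that the entries are bounded, and condition on a $W$ that satisfies its part of (6). The dilation is then affine in $S$. It is $K_\eta$-tame in the sense of Appendix A, because $S$ enters only through $SU_>$ and $S(U_<\Gamma\bar W_<^T)$, and both right factors have norm at most $K$ and rank at most $K_\eta m$. By Lemma 1(i), replacing $S$ by a Gaussian sketch changes $\sigma_{\min}(\mathcal N)$ by $o(1)$, with probability $1-O(1/m)$. Conditioning on this Gaussian sketch, we replace $W$ in the same way.

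For Gaussian sketches, the matrices $\bar S_>,\bar S_<,\bar W_>,\bar W_<$ are independent. Hence $(\Omega_>,J)$ has the same law as $(\Omega_>,G_0\Xi^{1/2})$, where $\Xi=\bar W_<\Gamma^2\bar W_<^T$ and $G_0$ is an independent $m_1\times m_2$ matrix with i.i.d. $N(0,1/m_1)$ entries. With probability $1-O(1/m)$ we have $\|G_0\|\le K$ and, by (6),
$$\big\|\Xi^{1/2}-\sqrt{w_</m_2}\,I\big\|\le K\eta^{1/4}.$$
At the cost of an error $K\eta^{1/4}$, we may therefore take $J=\sqrt{w_</m_2}\,G_0$. Call the resulting Gaussian matrix $\mathcal N_G$.

Until the last step of the proof, we drop the subscript $>$ from matrices. For any pair $a$ and any $2\times2$ block matrix $M$,
$$\mathbb E\,\Omega^T[a]\Omega=[a],\qquad \mathbb E\,\Omega M\Omega^T=\Big[\frac{\operatorname{tr}M_{jj}}{m_j}\Big],\qquad \mathbb E\,\mathcal J^T[a]\mathcal J=\Big[\frac{a_{3-j}\,w_<}{m_j}\Big].\tag{8}$$
Define
$$\Delta=\begin{bmatrix}\mathbf D&0\\0&I\end{bmatrix},\qquad X=\begin{bmatrix}0&\mathbf D\Omega^T\\-\Omega R&\zeta\mathcal J\end{bmatrix}.$$
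By (8), the independence of $\Omega$ and $\mathcal J$, and $\mathcal J^T=-\mathcal J$, we have $\mathbb EX^2=-\mathrm{diag}\big(F,[(s_>+\zeta^2w_<)/m_j]\big)$. Consequently
$$\Delta\,\mathcal N_G=I+X+\mathbb EX^2 .\tag{9}$$
This identity is the reason for choosing $\lambda_j\approx1-\beta_j$.

**Inverting the free model.** Write $X=\sum_k g_kX_k$ with independent standard Gaussians $g_k$. The free model $\mathcal N_{\rm free}$ replaces $g_k$ by $l_k+l_k^*$, where the creation operators on the full Fock space satisfy $l_k^*l_i=\delta_{ki}$. Put
$$\mathsf A=\sum_kX_k\otimes l_k^*,\qquad \mathsf C=\sum_kX_k\otimes l_k .$$
Then $\mathsf A\mathsf C=\mathbb EX^2\otimes1$, so (9) factors as
$$\Delta\,\mathcal N_{\rm free}=(I+\mathsf A)(I+\mathsf C).$$
Let $\Phi(Y)=\mathbb E\,X^*YX$ and $\Psi(Y)=\mathbb E\,XYX^*$. The same relations give
$$\|\mathsf C^i\|^2=\|\Phi^i(I)\|,\qquad \|\mathsf A^i\Delta\|^2=\|\Psi^i(\Delta^2)\| .$$

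By (8), $\Phi$ preserves the matrices of the form $\mathrm{diag}(R^*[a]R,[a'])$, and $\Psi$ preserves those of the form $\mathrm{diag}(\mathbf D[a]\mathbf D,[a'])$. Both act on the parameters $(a,a')\in\mathbb R_+^4$ by
$$(a,a')\mapsto\big(a',\ T(s_>-w_>,\,w_>)\,a+T(0,w_<)\,a'\big),\qquad T(p,q)=\begin{bmatrix}p/m_1&|\zeta|^2q/m_1\\ |\zeta|^2q/m_2&p/m_2\end{bmatrix}.\tag{10}$$
The matrices $\Phi(I)$ and $\Delta^2$ have these respective forms, with parameters at most $K$.

The sum of the two $T$ matrices in (10) is entrywise at most $T(s-w,w)$. Let $\xi_j=(m_j-s+w)^{-1/2}$ and $\theta=\sqrt{1-\epsilon^2}$. Since $\gamma\le1-\epsilon$, we have $1-|\zeta|^2\gamma\ge\epsilon$, and therefore
$$\big(T(s-w,w)\,\xi\big)_j=\Big(1-(1-|\zeta|^2\gamma)\Big(1-\frac{s-w}{m_j}\Big)\Big)\xi_j\le\theta^2\xi_j .$$
Thus (10) maps $(\xi,\theta\xi)$ to a vector that is entrywise at most $\theta(\xi,\theta\xi)$. The map is monotone and $\epsilon\le\xi_1/\xi_2\le1/\epsilon$, so $\|\mathsf C^i\|^2$ and $\|\mathsf A^i\Delta\|^2$ are at most $K\theta^i$. Both Neumann series converge, and
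$$\|\mathcal N_{\rm free}^{-1}\|\le\|(I+\mathsf C)^{-1}\|\,\|(I+\mathsf A)^{-1}\Delta\|\le K_0,$$
where $K_0$ depends on $\epsilon$ but not on $\eta$.

**Conclusion.** By Lemma 1(ii) and the reductions above, for each fixed $\zeta$,
$$\sigma_{\min}(\mathcal N(\zeta))\ge 1/K_0-K\eta^{1/4}-o(1)$$
with probability $1-O(1/m)$. Choose $\eta$ so that the error terms involving $\eta$ sum to at most $1/(4K_0)$. On the event (6), the map $\zeta\mapsto\mathcal N(\zeta)$ is $K_\eta$-Lipschitz. A union bound over a net of $K_\eta$ points extends the estimate to the whole disc, with a further loss of $1/(4K_0)$. Finally choose $c$ small. With probability $1-C/m$, the reduced system then has an inverse of norm at most $4K_0$ throughout the disc.

We have $\|\mathbf D^{-1}z\|\le K\|x^0-x^*\|_H$, and $\|\Omega\mathbf D\|\le K_\eta$ by (6). The reduced right-hand side therefore has norm at most $K_\eta\|x^0-x^*\|_H$. Together with (7), this shows that (5) is invertible on the closed disc and that its solution satisfies $\|y\|\le K_\eta\|x^0-x^*\|_H$. This solution is holomorphic and agrees with the power series near zero. Cauchy's estimate for the coefficient of $\zeta^{2t-1}$ in $u$ gives
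$$\|E^{-1}e^t\|\le K_\eta(\gamma+\epsilon)^{t-1/2}\|x^0-x^*\|_H .$$
None of the events used depends on $b$ or $x^0$. ∎

The constants in Theorem 1 are not explicit. The next bound is deterministic and needs no estimate of $s$. Its hypothesis is stronger than the one used for the M-IHS in [1].

**Proposition 1.** *Let $\lambda_1=\lambda_2=\lambda$. Suppose that the matrices $X_1=D^{1/2}(\bar S^T\bar S-I)D^{1/2}$ and $X_2=D^{1/2}(\bar W^T\bar W-I)D^{1/2}$ satisfy $\|X_j\|\le\epsilon_j<1$. Then, with $\rho_j=\epsilon_j/(1-\epsilon_j)$,*
$$\|x^t-x^*\|_H\le\rho_1(\rho_1\rho_2)^{t-1}\|x^0-x^*\|_H,\qquad t\ge1 .$$

*Proof.* Take $\lambda=1$. Since $I+\Sigma\bar S^T\bar S\Sigma=E^{-1}(I+D^{1/2}X_1D^{1/2})E^{-1}$, and likewise for $\bar W$, the equations (4) become
$$D^{-1/2}e^t=-E(I+X_1D)^{-1}X_1\,D^{-1/2}h^{t-1},\qquad D^{-1/2}h^t=E(I+X_2D)^{-1}X_2\,D^{-1/2}e^{t}.$$
We have $\|D\|,\|E\|\le1$ and $\|(I+X_jD)^{-1}X_j\|\le\rho_j$. Hence $\|D^{-1/2}h^t\|$ contracts by the factor $\rho_1\rho_2$ in each iteration, and $\|E^{-1}e^t\|\le\rho_1\|D^{-1/2}h^{t-1}\|$. It remains to note that $\|D^{-1/2}h^0\|\le\|x^0-x^*\|_H$. ∎

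**Remark 1.** The hypothesis is the Approximate Matrix Multiplication property [22] for $UD^{1/2}$ and $VD^{1/2}$. The sketch size bounds of [22], including those for the randomized Hadamard transform, thus apply with $\sum_i\sqrt{\varphi_i}$ in the role of $s$. This sum can be much larger than $s$ when the singular values decay slowly. Theorem 1 has no such loss.

### 3.1 Complexity analysis of the proposed solver

Let $p=\lceil c^{-2}\log^4N\rceil$, and suppose that $p\le m_j\le m\le n+d$. Theorem 1 allows entries equal to $\pm p^{-1/2}$ with probability $p/(2m_j)$ each, and zero otherwise. By the Woodbury identity, each sub-problem in (3) can be solved from one $m_j\times m_j$ Cholesky factorization, computed once. The expected costs are as follows.

| Stage | Operations |
|---|---|
| Forming $SA$ and $WA^T$ | $O(p\,\mathrm{nnz}(A)+m(n+d))$ |
| Two factorizations | $O(m^2(n+d))$ |
| One iteration | $O(\mathrm{nnz}(A)+m(n+d))$ |

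For $n\asymp d$, these are the orders of the exact M-IHS with the same type of sketch. For $n\gg d$, the matrix $WA^T$ is much larger than $SA$, so the saving in products need not be a saving in time.

## 4 Lower bounds and comparisons

A *two-sided sketching algorithm* draws $S\in\mathbb R^{m_1\times n}$ and $W\in\mathbb R^{m_2\times d}$ from any joint distribution that does not depend on $(A,b)$. It receives $b$, $SA$ and $WA^T$. In each of $t$ iterations it makes any number of products with $A^T$, followed by any number of products with $A$, all chosen adaptively. It then returns an arbitrary vector $\widehat x$. Randomization and all other computation are free. The solver (3), started from $x^0=0$, is such an algorithm.

In this section $s$ and $w$ are prescribed upper bounds, and $\gamma_j,\gamma$ are defined from them by (2). Since $\gamma$ is nondecreasing in both, the rate in Theorem 1 holds on the whole class of matrices considered below.

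**Theorem 2.** *There is a universal constant $w_0$ with the following property. Let $s\ge w\ge w_0$ with $s-w$ an integer, and let $m_1,m_2\ge s$, $n\ge2m_1$, $d\ge2m_2$ and $\lambda>0$. Put*
$$\mu=2.1+3.1(\gamma_1+\gamma_2)\le8.3 .$$
*For every two-sided sketching algorithm with $t$ iterations and at most $w/100$ products in total, there are a unit vector $b$ and a matrix $A$ with $\mathrm{sd}_\lambda(A)\le s$ and $w_\lambda(A)\le w$ such that, with probability at least $0.9$,*
$$\|\widehat x-x^*\|_H\ \ge\ \sqrt\lambda\,\|\widehat x-x^*\|\ \ge\ \frac15\Big(\frac{\gamma}{\mu^2}\Big)^{t+1}.$$
*Since $\|x^*\|_H\le\|b\|=1$, the same bound holds for the relative error.*

*Proof.* By scaling, take $\lambda=1$. Put $k=s-w$ and $p_j=m_j-k\ge w$, so that $\gamma_j=w/p_j\le1$. We first treat a Gaussian problem with sketch sizes $p_1,p_2$. We then add $k$ large singular values that use up the remaining rows of both sketches. "With high probability" means with probability tending to one as $w\to\infty$, uniformly in all other parameters.

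**The Gaussian problem.** Let $G\in\mathbb R^{2p_1\times2p_2}$ have i.i.d. $N(0,\tau^2)$ entries, where $\tau^2=0.99\,w/(4p_1p_2)$. Let $b'$ be an independent, uniformly random unit vector. In this part, $x^*,\nu^*$ and $H$ refer to the problem $(G,b')$. Put $a=\sqrt{\gamma_1+\gamma_2}$. By the standard Gaussian norm bounds, with high probability
$$\|G\|_F^2<w,\qquad \|G\|\le1.005\,\tau\big(\sqrt{2p_1}+\sqrt{2p_2}\big)\le a .\tag{11}$$

Fix the internal randomness of an algorithm with sketch sizes $p_1,p_2$, and append the product $G\widehat x$ to its run. At any moment, let $P$ be the span of the rows of $S$ and of the vectors already multiplied by $G^T$. Let $Q$ be the span of the rows of $W$ and of the vectors already multiplied by $G$. The algorithm knows $G^T$ on $P$ and $G$ on $Q$.

Conditionally on its history, the compression of $G$ to $P^\perp\times Q^\perp$ still has i.i.d. $N(0,\tau^2)$ entries in orthonormal bases. This follows by induction: each new product reveals at most one row or column of the compression, in a basis determined by the history.

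We claim that, with high probability, the following hold at every moment:
$$\operatorname{dist}(x^*,Q)\ge\frac{\sqrt{\gamma_1}}{\mu}\operatorname{dist}(\nu^*,P),\qquad \operatorname{dist}(\nu^*,P)\ge\frac{\sqrt{\gamma_2}}{\mu}\operatorname{dist}(x^*,Q).\tag{12}$$

Let $x_Q$ minimize $f$ over $Q$, and put $r=b'-Gx_Q$. Both vectors are determined by the history. Consider
$$H(x^*-x_Q)=G^Tr-x_Q .$$
Conditionally on the history, the projection of this vector onto $Q^\perp$ is Gaussian with covariance $\tau^2\operatorname{dist}(r,P)^2I$. For $w\ge100$ we have $\dim Q^\perp\ge0.98\,p_2$, and $\tau\sqrt{0.98\,p_2}>0.49\sqrt{\gamma_1}$. A nonzero mean can only decrease the Gaussian probability of a centered ball. The chi-squared lower tail bound therefore gives
$$\|H(x^*-x_Q)\|\ge0.48\sqrt{\gamma_1}\,\operatorname{dist}(r,P),\tag{13}$$
except with probability $e^{-c_1w}$, where $c_1>0$ is universal.

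The vector $x_Q$ is the $H$-orthogonal projection of $x^*$ onto $Q$. On the event (11), this gives $\|x^*-x_Q\|_H\le\sqrt{1+a^2}\,\operatorname{dist}(x^*,Q)$. Since $H\preceq(1+a^2)I$ and $G^TG\preceq\frac{a^2}{1+a^2}H$, it follows that
$$\|H(x^*-x_Q)\|\le(1+a^2)\operatorname{dist}(x^*,Q),\qquad \|\nu^*-r\|=\|G(x^*-x_Q)\|\le a\operatorname{dist}(x^*,Q).$$
Combining these bounds with (13) and using $a\ge\sqrt{\gamma_1}$, we obtain
$$\operatorname{dist}(\nu^*,P)\le\Big(\frac{1+a^2}{0.48\sqrt{\gamma_1}}+a\Big)\operatorname{dist}(x^*,Q)\le\frac{\mu}{\sqrt{\gamma_1}}\operatorname{dist}(x^*,Q).$$
This is the first inequality in (12).

For the second, let $\nu_P$ minimize $g$ over $P$ and put $r'=G^T\nu_P$. These are again determined by the history, and
$$(I+GG^T)(\nu^*-\nu_P)=b'-\nu_P-Gr',\qquad x^*-r'=G^T(\nu^*-\nu_P).$$
The same argument applies with the two sides exchanged. A union bound over at most $w/100+2$ moments proves the claim.

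Let $\delta_i$ be the value of $\operatorname{dist}(\nu^*,P)$ after $i$ iterations. Products with $G^T$ do not change $Q$, and products with $G$ do not change $P$. Apply the first inequality of (12) at the start of an iteration, and the second after its products with $G^T$. This gives
$$\delta_i\ge(\gamma/\mu^2)\,\delta_{i-1}.$$

The vector $\nu^*=(I+GG^T)^{-1}b'$ has a rotation invariant law, and its norm is at least $1/3$ on the event (11). The initial space $P$ is fixed and has at most half the ambient dimension. Hence $\delta_0\ge0.7\|\nu^*\|\ge0.23$ with high probability. After the appended product we have $\widehat x\in Q$, so one more use of (12) gives, with high probability,
$$\|\widehat x-x^*\|\ge\frac{\sqrt{\gamma_1}}{\mu}\,\delta_t\ge0.23\,(\gamma/\mu^2)^{t+1}.\tag{14}$$
If $k=0$, pad $G$ and $b'$ with zeros. Since $w_1(G)\le\mathrm{sd}_1(G)\le\|G\|_F^2$, averaging over the input finishes the proof in this case.

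**Adding $k$ large singular values.** For a parameter $\omega\to\infty$, let
$$A_0=\begin{bmatrix}\omega^3I_k+\omega Z_{11}&\omega Z_{12}\\ \omega Z_{21}&G\end{bmatrix},\qquad b_0=\begin{bmatrix}0\\b'\end{bmatrix},$$
where the $Z_{ij}$ are independent standard Gaussian matrices. The dimensions $k+2p_j$ of $A_0$ lie between $m_j$ and $2m_j$. The input is $(O_1A_0O_2^T,\,O_1b_0)$ padded with zeros, where $O_1,O_2$ are independent Haar orthogonal matrices. We reveal $O_1,O_2$ after the sketches are drawn.

We may now regard the algorithm as acting on $(A_0,b_0)$. Enlarging the row spaces of its sketches if necessary, we may take them to be uniformly random subspaces of dimensions $m_1,m_2$, independent of $(A_0,b_0)$. Almost surely, row operations bring the sketches to the form
$$S=\begin{bmatrix}I_k&0\\0&S'\end{bmatrix}L_1,\qquad W=\begin{bmatrix}I_k&0\\0&W'\end{bmatrix}L_2,\qquad L_j=\begin{bmatrix}I_k&*\\0&I\end{bmatrix},$$
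where $S'$ and $W'$ have $p_1$ and $p_2$ rows.

The lower right block of $L_1A_0L_2^T$ is $G$. Let $\mathcal Z$ denote its other three blocks. Given $\mathcal Z$, the two sketches of $A_0$ are determined by $S'G$ and $W'G^T$. Each product with $A_0$ or $A_0^T$ requires one product with $G$ or $G^T$, respectively.

Conditionally on $(S,W,G,b')$, the vector $\mathcal Z$ is Gaussian. Its covariance is $\omega^2$ times a nonsingular matrix that depends only on $L_1,L_2$, and $G$ shifts its mean by an amount independent of $\omega$. The total variation distance between this law and the law obtained with $G=0$ thus tends to zero. An algorithm for the Gaussian problem can draw $\mathcal Z$ from the latter law, simulate the given algorithm, and return the last $2p_2$ coordinates of the output. By dominated convergence, the total variation error of this simulation tends to zero. For large $\omega$, those coordinates therefore satisfy (14) with high probability.

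It remains to compare the two problems. The primal and dual solutions for $(A_0,b_0)$ are given by
$$\begin{bmatrix}\nu^*\\x^*\end{bmatrix}=M^{-1}\begin{bmatrix}b_0\\0\end{bmatrix},\qquad M=\begin{bmatrix}I&A_0\\-A_0^T&I\end{bmatrix},$$
and the lower right block of $M^{-1}$ is $(I+A_0^TA_0)^{-1}$. The principal block of $M$ on the $2k$ added coordinates has an inverse of size $O(\omega^{-3})$. Its couplings to the other coordinates have size $O(\omega)$. By the Schur complement formula, $M^{-1}$ converges almost surely to the corresponding inverse for $G$, padded with zeros.

The primal solution therefore converges to that of $(G,b')$, padded with zeros. Also, on the event (11),
$$\mathrm{sd}_1(A_0)\to k+\mathrm{sd}_1(G)<s,\qquad w_1(A_0)\to w_1(G)<w .$$
Take $w_0$ large, and then $\omega$ large. Since $0.23>1/5$, with probability at least $0.9$ the input lies in the required class and the stated error bound holds. Averaging gives a fixed input in the class on which the bound holds with at least this probability. ∎

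**Corollary 1.** *Let $s\ge w_0$ be an integer, and let $m\ge s$, $n\ge2m$ and $d\ge2s$. Consider an algorithm as above that receives only $SA$, with $m$ rows, and makes at most $s/100$ products. On some input with $\mathrm{sd}_\lambda(A)\le s$, its relative error after $t$ iterations is at least $\frac15\big(\sqrt{s/m}\,/69\big)^{t+1}$, with probability at least $0.9$.*

*Proof.* Apply Theorem 2 with $w=s$, $m_1=m$ and $m_2=s$, letting the algorithm ignore the second sketch. Then $\gamma=\sqrt{s/m}$ and $\mu^2<69$. ∎

### 4.1 Comparison with the M-IHS

Within this budget of products, Corollary 1 shows that the worst-case rate of the M-IHS can be improved by at most a constant factor as long as only $SA$ is stored. With a second sketch of the same size, the best worst-case rate over $\mathrm{sd}_\lambda(A)\le s$ has order $s/m$. A small target rate $\rho$ then requires sketch sizes of order $s/\rho$ in place of $s/\rho^2$.

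The gain is larger when the singular values decay quickly. Let $\lambda\to0$, with the rank of $A$ growing faster than $s$. If $\sigma_i=i^{-\alpha}$ with $\alpha>1/2$, comparing the sums with integrals gives
$$\frac ws\to\frac{\int_0^\infty x^{2\alpha}(1+x^{2\alpha})^{-2}\,dx}{\int_0^\infty(1+x^{2\alpha})^{-1}\,dx}=\frac1{2\alpha}.$$
If the singular values decay geometrically, $w$ stays bounded. The table lists the resulting limiting rates. Its third column gives the M-IHS as many rows as our two sketches together.

| Singular values | M-IHS, $m=2s$ | M-IHS, $m=4s$ | $\gamma$ for $m_1=m_2=2s$ |
|---|---|---|---|
| arbitrary | $0.707$ | $0.5$ | at most $0.5$ |
| $i^{-1}$ | $0.707$ | $0.5$ | $0.333$ |
| $i^{-2}$ | $0.707$ | $0.5$ | $0.2$ |
| geometric | $0.707$ | $0.5$ | $0$ |

## 5 Conclusions

We showed that the sketches of the M-IHS and the Dual M-IHS can be combined so that their rates multiply, with no additional products per iteration. For large and comparable sketch sizes, the resulting bound $\gamma$ is governed by the filtering coefficients that are far from both zero and one. Within a budget of $w/100$ products, no algorithm that uses such a pair of oblivious sketches improves on $\gamma$ by more than a universal factor in the worst case.

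The lower bound concerns a class of matrices, and particular spectra may admit faster solvers. The upper bound assumes exact arithmetic and exact sub-solvers. The exact minimax constant, the effect of inexact sub-solvers, and a lower bound for general linear measurements of $A$ remain open.

## Appendix A. Random matrix estimates used in Theorem 1

Let $Z=Z_0+\sum_k\chi_kZ_k$, where the $Z_k$ are deterministic Hermitian $\ell\times\ell$ matrices and the $\chi_k$ are independent, real, centered and of unit variance. Let $Z_G$ be an independent copy with standard Gaussian coefficients. Let $Z_{\rm free}=Z_0\otimes1+\sum_kZ_k\otimes(l_k+l_k^*)$, where the $l_k+l_k^*$ form a free semicircular family. Put
$$\sigma^2=\Big\|\sum_{k\ge1}Z_k^2\Big\|,\qquad v=\sup_{\sum a_k^2=1}\Big\|\sum_{k\ge1}a_kZ_k\Big\|_F,\qquad \varrho=\max_k\operatorname{ess\,sup}\|\chi_kZ_k\| .$$
We use two published results, in which the parameter $\sigma_*$ has been bounded by $v$. There is a universal constant $C_0$ such that the following hold for all $u\ge0$.

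* ([18], Theorem 2.1.) With probability at least $1-e^{-u}$, every eigenvalue of $Z_G$ lies within $C_0\big(\sqrt{v\sigma}\,\log^{3/4}\ell+v\sqrt u\big)$ of the spectrum of $Z_{\rm free}$.
* ([19], the spectrum universality theorem in Section 2.2.1.) With probability at least $1-\ell e^{-u}$, the Hausdorff distance between the spectra of $Z$ and $Z_G$ is at most $C_0\big(v\sqrt u+\varrho^{1/3}\sigma^{2/3}u^{2/3}+\varrho u\big)$.

Write $m=m_1$. Call $Z$ *$L$-tame* if it is a deterministic Hermitian matrix plus at most $L$ terms of the form $B_1GB_2+(B_1GB_2)^*$. Here each $G$ is taken from a family of independent matrices with $m_1$ or $m_2$ rows and with entries as in Theorem 1. The factors are deterministic and satisfy
$$\|B_1\|\le L,\qquad \|B_2\|\le L,\qquad \|B_2\|_F^2\le Lm .$$

**Lemma 1.** *Fix $\epsilon,L,\delta>0$, and adopt the assumptions of Theorem 1 on the sketches and their sizes. If $c$ is small enough in terms of $\epsilon,L,\delta$, then each of the following holds with probability $1-O(1/m)$.*

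*(i) If $Z$ is $L$-tame with bounded entries and $\ell\le2N$, then the spectra of $Z$ and $Z_G$ are within Hausdorff distance $\delta$.*

*(ii) If $Z$ is $L$-tame and $\ell\le Lm$, then every eigenvalue of $Z_G$ lies within $\delta$ of the spectrum of $Z_{\rm free}$.*

*(iii) If $B$ is a fixed real matrix with at most $\min(n,d)$ columns, $\|B\|\le1$ and $\|B\|_F^2\le Lm$, then, for a universal constant $C_1$,*
$$\Big\|SBB^TS^T-\frac{\|B\|_F^2}{m_1}I\Big\|\le C_1\Big(\frac{\|B\|\,\|B\|_F}{\sqrt{m_1}}+\|B\|^2\Big)+\delta .$$
*The same holds for $W$, with $m_2$ in place of $m_1$.*

*Proof.* For a term $Y=B_1GB_2$ in which $G$ has $m_j$ rows,
$$\mathbb E\,YY^*=\frac{\|B_2\|_F^2}{m_j}B_1B_1^*,\qquad \mathbb E\,Y^*Y=\frac{\|B_1\|_F^2}{m_j}B_2^*B_2,\qquad \|B_1\|_F^2\le L^2m_j .$$
Also $\|B_1MB_2\|_F\le L^2\|M\|_F$ for every $M$. By the triangle inequality, a tame matrix therefore satisfies
$$\sigma\le K_L,\qquad v\le K_L/\sqrt m,\qquad \varrho\le K_Lc/\log^2N,$$
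where $K_L$ depends only on $L$ and $\epsilon$, and the last bound refers to the bounded case.

In the bounded case, the variance assumption forces $1/\sqrt m\le c/\log^2N$. The second cited result with $u=2\log N$ then bounds the Hausdorff distance by a constant multiple of $c^{1/3}$, with failure probability at most $2/N$. This proves (i). The first cited result with $u=\log m$ proves (ii), since $m\ge1/c$.

For (iii), let $S$ first be Gaussian. For a unit vector $y$, the quantity $\|B^TS^Ty\|^2$ has the law of $m_1^{-1}\sum_i\sigma_i(B)^2g_i^2$, with independent standard Gaussians $g_i$. By Bernstein's inequality, it deviates from its mean by at most
$$\frac{2}{m_1}\big(\|B\|\,\|B\|_F\sqrt u+\|B\|^2u\big)$$
with probability at least $1-2e^{-u}$. Take $u=4m_1$ and a union bound over a $1/4$-net of the sphere with at most $9^{m_1}$ points. This gives (iii) with $\delta=0$.

In the bounded case, apply (i) with a smaller $\delta$ to
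$$\begin{bmatrix}I&SB\\(SB)^T&-I\end{bmatrix}.$$
Its positive eigenvalues are exactly the $m_1$ numbers $\sqrt{1+\kappa}$, where $\kappa$ runs over the eigenvalues of $SBB^TS^T$. Its other eigenvalues are at most $-1$. The Gaussian bound therefore carries over with an additional error of at most $\delta$. ∎
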